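# Cluster Formation on Heterogeneous Devices: A Square-Root Law for Attainable Throughput

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that fits on no single device can be trained by grouping devices into clusters, each holding one copy of the model as a pipeline. Choosing the groups is NP-hard, and systems such as Ravnest choose them heuristically. This paper determines, up to a constant factor, how much throughput an efficient algorithm must lose in the worst case. Let the model have $L\ge2$ layers, scale all device rates to be at most one, and let $\mathrm{OPT}$ be the largest total rate of disjoint clusters. We give a deterministic polynomial-time algorithm with additive loss $O(\sqrt{\mathrm{OPT}\log L})$. It assumes only that a device does not slow down when layers are taken away from it. We prove that a sufficiently small constant multiple of this loss is NP-hard to achieve, even when each device is described by its memory, speed and bandwidth alone. If all clusters have one target rate, or if pipelines may share devices, the optimal loss falls to $\Theta(\log L)$.

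## 1 Introduction

Training on consumer hardware combines two kinds of parallelism. The model is cut into intervals of consecutive layers so that it fits in memory, and it is replicated so that many batches can be processed at once. Ravnest, due to Menon, Menon and Ahirwar [1], organizes this through *clusters*. Each cluster runs an asynchronous pipeline and cuts the model wherever suits its own members. The clusters periodically average their parameters over several all-reduce rings.

The speedup of such a system comes from the total rate at which its clusters process data. That rate depends on three coupled decisions: which peers work together, in what order they stand, and where the model is cut. The authors of [1] note that their grouping problem is NP-hard and use a genetic algorithm. This leaves open how far an efficiently computed grouping has to be from the best one.

We answer that question for the throughput objective. Write $\lambda=\log_2(2L)$. Our contributions are the following.

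- **An algorithm.** A total rate of $\mathrm{OPT}-5\sqrt{\lambda\,\mathrm{OPT}}$ is attainable in deterministic polynomial time. Both the layers and the peers may be arbitrarily heterogeneous, and clusters may have any number of members.
- **A matching lower bound.** Attaining $\mathrm{OPT}-\frac1{200}\sqrt{\lambda\,\mathrm{OPT}}$ is NP-hard. The two bounds agree in their dependence on both $\mathrm{OPT}$ and $L$.
- **The cause of the square root.** It arises from having disjoint clusters that run at different rates. Removing either feature reduces the optimal loss to $\Theta(\lambda)$.
- **Two system constraints.** The algorithm extends to bounded pipeline depth and position-dependent memory use. For clusters with one target rate, we also show how to keep the number of all-reduce rings small.

## 2 Related Works

### 2.1 Pipelines on Heterogeneous Devices

Mapping even one pipeline onto heterogeneous processors is NP-hard when their order is free [2, 3]. Dynamic programs are available for restricted collections of devices [4], or with a state for every subset of devices [5]. Systems that build several pipelines use evolutionary search [1, 6, 7], greedy placement [8] or mixed-integer programming [9]. We know of no earlier polynomial-time algorithm with a near-optimal throughput guarantee for the general problem below, nor of a matching hardness result.

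### 2.2 Bin Covering and Bin Packing

If the model can be cut anywhere and only memory matters, maximizing the number of clusters is bin covering. That problem has asymptotic approximation schemes [10, 11]. They do not handle our setting, in which the usefulness of a peer depends on which layers it receives and a cluster is worth the rate of its slowest member.

For bin packing, Hoberg and Rothvoss obtain additive error $O(\log\mathrm{OPT})$ [12]. Recent work shows that every constant additive error is NP-hard [13] and strengthens this to $\Omega(\log^*\mathrm{OPT})$ [14]. Additive gaps for packing and covering are related in [15].

### 2.3 Rounding and Hardness Techniques

Our rounding lemma adapts Bohus's method for the discrepancy of permutations [16], which preserves regularly spaced prefix sums and recurses. Eisenbrand, Pálvölgyi and Rothvoß connected this method to bin packing [17]. Bansal and Kulkarni used similar rounding with assignment constraints in scheduling [18]. We modify it so that the error does not depend on the number of sequences being rounded. Grouping weights geometrically is also standard, for example in max-coloring [20].

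Forcing a bad point by descending through nested intervals is a familiar device in scheduling lower bounds; see Chuzhoy and Naor [19]. Our main new ingredients are two reductions. The first turns such a descent into a logarithmic additive gap at polynomial size. The second makes the gaps of many speed classes accumulate.

## 3 Proposed Method

There are $n$ peers and a chain of layers $1,\dots,L$. For each peer $i$ and each nonempty interval $I$ of layers, we are given a rational *rate* $\rho_i(I)\in[0,1]$. This is the number of batches per unit time that $i$ can process while hosting $I$. It is zero if $I$ does not fit.

A *cluster* is a set of peers together with a partition of the layers into intervals, one for each member. A *formation* is a collection of clusters with no peer in common. A full pipeline runs at the rate of its slowest stage, so we seek

$$
\mathrm{OPT}=\max_{\text{formations }\mathcal F}\ \sum_{Q\in\mathcal F}\ \min_{i\in Q}\rho_i(I_i), \tag{1}
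$$

where $I_i$ is the interval hosted by $i$.

The main example is a *hardware instance*. Layer $x$ needs memory $w_x>0$ and work $f_x>0$. Peer $i$ has memory $r_i$, speed $v_i$, and bandwidth for $b_i\le1$ batches per unit time. Then

$$
\rho_i(I)=
\begin{cases}
\min\{b_i,\ v_i/\sum_{x\in I}f_x\} & \text{if }\sum_{x\in I}w_x\le r_i,\\
0&\text{otherwise.}
\end{cases} \tag{2}
$$

Our algorithm decides who works together only at the end. It first gives each peer an interval and a speed level, so that every layer has enough hosts at every level. It then assembles clusters from these overlapping intervals.

### 3.1 Rounding a Fractional Placement

Suppose that each peer has a finite set of *options*, with rational values $y_e\ge0$ that sum to one over its options. There are any number of *tracks*, each with positions $1,\dots,L$. Every option has at most two *marks*. A mark consists of a track, a position and a rational coefficient in $[-1,1]$. Define

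$$
\sigma_{t,x}(y)=\sum_{\substack{\text{marks on track }t\\ \text{at positions}\ \ge x}}(\text{coefficient of the mark})\cdot(\text{value of its option}).
$$

For example, an interval $[l,u]$ is represented by a mark $+1$ at $u$ and, if $l>1$, a mark $-1$ at $l-1$. Then $\sigma_{t,x}$ is the fractional number of intervals on track $t$ that contain layer $x$.

**Algorithm 1: Track-by-Track Rounding**

1. On each track $t$, impose the $L$ equations that keep $\sigma_{t,1},\dots,\sigma_{t,L}$ at their present values. Let $c_t$ denote the current number of equations of track $t$.
2. Move to a vertex of the polytope defined by these equations, the peer sums and nonnegativity, keeping all zero variables at zero. If the vertex is integral, return it.
3. Call a mark *live* if its option is fractional. Choose a track $t$ with $c_t\ge1$ that has $\mu\le4c_t$ live marks, and list those marks by decreasing position.
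4. Replace the equations of that track. The new equations keep the weighted sums of the first $\min(9j,\mu)$ listed marks at their present values, for $1\le j\le\lfloor(\mu+4)/9\rfloor$. Go to step 2.

**Lemma 1.** *Algorithm 1 runs in polynomial time and returns a $0/1$ vector $Y$ that selects one option for each peer and satisfies $|\sigma_{t,x}(Y)-\sigma_{t,x}(y)|\le4\lambda$ for all $t$ and $x$.*

### 3.2 Assembling Clusters

The last step uses an elementary property of intervals.

**Lemma 2.** *If a family of intervals covers every layer at least $k$ times, then one can find in polynomial time $k$ disjoint subfamilies, each of which becomes a partition of the layers after its intervals are shrunk.*

### 3.3 Cluster Formation Algorithm

**Algorithm 2: Cluster Formation with Parameter $\varepsilon\in(0,1)$**

1. Let $\theta_1$ be the smallest positive rate in the input. For as long as one exists, let $\theta_{t+1}$ be the smallest input rate exceeding $\theta_t/(1-\varepsilon)$.
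2. Give peer $i$ an idle option, and an option $(i,I,t)$ whenever $\rho_i(I)\ge\theta_t$.
3. Over fractional choices $y$ of options and $z\ge0$, solve
$$
\max\sum_t\theta_tz_t\quad\text{subject to}\quad\sum_{i}\sum_{I\ni x}y_{i,I,t}\ge z_t\quad\text{for all }t,x. \tag{3}
$$
4. Round $y$ by Algorithm 1, with one track for each level $t$.
5. Apply Lemma 2 to the selected intervals of each level separately.

### 3.4 Theoretical Analysis

**Assumption 1.**

1. **Normalization:** All rates lie in $[0,1]$. This only fixes the unit of time.
2. **Monotonicity:** If $I'\subseteq I$, then $\rho_i(I')\ge\rho_i(I)$.

Hardware instances satisfy both conditions.

#### 3.4.1 Notations and Definitions Used

A *placement* gives each peer at most one interval, on which its rate is positive. We compare (1) with two other objectives.

- **Equal speed.** For a given $\theta>0$, $\mathrm{OPT}_\theta$ is the largest number of disjoint clusters of rate at least $\theta$. This reflects the preference in [1] for clusters of similar capability.
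- **Pooling.** $\mathrm{OPT}_{\rm pool}$ is the maximum over placements of $\min_x\sum_{i:\,x\in I_i}\rho_i(I_i)$. This models systems that route batches freely among peers, as in [8].

Imposing one speed can be expensive. With one layer and rates $1,\frac12,\dots,\frac1n$, we have $\mathrm{OPT}\ge\ln n$ but $\theta\cdot\mathrm{OPT}_\theta\le1$ for every $\theta$.

**Theorem 1.** *Under Assumption 1, Algorithm 2 runs in deterministic polynomial time and returns a formation of total rate at least*

$$
(1-\varepsilon)\,\mathrm{OPT}-\frac{4\lambda}{\varepsilon}. \tag{4}
$$

**Corollary 1.1.** *A formation of total rate at least $\mathrm{OPT}-5\sqrt{\lambda\,\mathrm{OPT}}$ can be computed in deterministic polynomial time.*

Both statements are optimal up to absolute constants.

**Theorem 2.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves either of the following total rates on all hardware instances:*

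*(a) $\mathrm{OPT}-\frac1{200}\sqrt{\lambda\,\mathrm{OPT}}$;*

*(b) $(1-\varepsilon)\,\mathrm{OPT}-10^{-6}\lambda/\varepsilon$, where $\varepsilon\in(0,\frac1{200}]$ is any fixed constant.*

The hard instances for (a) range from $\mathrm{OPT}=\Theta(\log L)$ to $\mathrm{OPT}=L^{\Omega(1)}$.

The obstacle to proving Theorem 2 is that a fast peer can replace a slow one. If hard instances with different speeds are simply placed side by side, dissolving a few fast clusters supplies enough peers to repair all of them. Our construction staggers the cuts of the different speed classes. A cluster that avoids many hard parts must then either use an additional scarce peer or combine peers of very different speeds.

**Theorem 3.** *Under Assumption 1, both $\mathrm{OPT}_\theta$ and $\mathrm{OPT}_{\rm pool}$ can be attained up to an additive loss of $4\lambda$ in deterministic polynomial time. For both objectives, an additive loss of $\lambda/60$ is NP-hard on hardware instances.*

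The proofs are in Appendices A–C, and the lemmas are proved in Appendix D.

### 3.5 Implementation Details

#### 3.5.1 Bounded Staleness and Stored Activations

In an asynchronous pipeline, a peer far from the output sees staler gradients and stores more activations. To model this, number the members of a cluster $p=1,2,\dots$ from the output end. Allow at most $P$ members, and let the rate be $\rho_i(I,p)\in[0,1]$. Assume that the rate does not decrease when $I$ shrinks or $p$ decreases.

**Proposition 1.** *In this model, a total rate of $\mathrm{OPT}-5\sqrt{P\lambda\,\mathrm{OPT}}$ is attainable in deterministic polynomial time.*

We do not claim that the dependence on $P$ is optimal.

#### 3.5.2 The Number of All-Reduce Rings

The cuts of all clusters together divide the model into segments, and multi-ring all-reduce uses one ring for each segment. In [1], the number of rings is identified with the size of the largest cluster. This holds only if one cluster's cuts include all the others. In general, $C$ clusters of $P$ peers can create $C(P-1)+1$ segments. A small sacrifice removes the dependence on $C$.

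**Proposition 2.** *Under Assumption 1, suppose we are given $C$ disjoint clusters, each with rate at least $\theta$ and at most $P$ peers. For any $\varepsilon\in(0,1)$, their peers can be regrouped in polynomial time into at least $(1-\varepsilon)C$ clusters of rate at least $\theta$ that need at most $P/\varepsilon$ rings.*

## 4 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the worst-case loss of efficient cluster formation is $\Theta(\sqrt{\mathrm{OPT}\log L})$. It is $\Theta(\log L)$ with a common target rate or with shared peers. In particular, any pool with $\mathrm{OPT}\gg\log L$ can be organized almost optimally, however heterogeneous it is.

These are asymptotic results for fixed rates, and we report no experiments. The model gives each peer a bandwidth and does not describe individual links. The lower bounds use highly unequal layers, with exponentially large demands of polynomial bit length. They leave open whether a smaller loss is possible for hardware instances with identical layers.

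# APPENDIX

## A Proofs for Theorem 1 and Corollary 1.1

We may assume that some rate is positive. The input contains at most $nL^2$ rates, so (3) has polynomial size.

Let $\rho$ be a positive input rate, and let $t$ be the largest index with $\theta_t\le\rho$. Then $\theta_t\ge(1-\varepsilon)\rho$, since otherwise $\theta_{t+1}$ would exist and be at most $\rho$. Also $\theta_t<(1-\varepsilon)\theta_{t+1}$ and all levels are at most one. Hence

$$
\sum_t\theta_t\le1/\varepsilon. \tag{5}
$$

Take an optimal formation and assign each cluster of positive rate to the highest level not exceeding that rate. This gives a feasible solution of (3) with value at least $(1-\varepsilon)\mathrm{OPT}$.

Let $(y,z)$ be optimal for (3). By Lemma 1, the selected intervals of level $t$ cover every layer at least $z_t-4\lambda$ times. Lemma 2 produces at least that many clusters at this level. By monotonicity, each has rate at least $\theta_t$. Every peer selects only one option, so all the clusters are disjoint. Their total rate is at least

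$$
\sum_t\theta_t(z_t-4\lambda)\ge(1-\varepsilon)\mathrm{OPT}-4\lambda/\varepsilon .
$$

This proves Theorem 1.

For the corollary, run the algorithm with $\varepsilon=1/q$ for $q=2,\dots,n$ and keep the best formation. The claim is trivial if $\mathrm{OPT}\le25\lambda$. Otherwise $q=\lceil\sqrt{\mathrm{OPT}/(4\lambda)}\rceil$ is among the values tried, because $\mathrm{OPT}\le n$. Its loss is at most

$$
\mathrm{OPT}/q+4\lambda q\le4\sqrt{\lambda\,\mathrm{OPT}}+4\lambda\le5\sqrt{\lambda\,\mathrm{OPT}}.\qquad\blacksquare
$$

## B Proof for Theorem 2

In a *colored instance*, each layer has a color in $\{1,\dots,J\}$. Each peer has a number $b_i\in(0,1]$ and a *range* of consecutive colors. Its rate on $I$ is $b_i$ if all colors in $I$ belong to its range, and zero otherwise. Colors need not appear in order along the model.

**Lemma 3.** *A colored instance can be converted in polynomial time into a hardware instance with the same layers and peers, in which every positive rate is unchanged and every zero rate becomes at most $1/(32n)$.*

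The conversion increases $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm pool}$ by at most $1/32$, and does not decrease them.

**Lemma 4.** *Given a 3-CNF formula $\varphi$ with $m$ clauses and an integer $h\ge1$, one can construct in time $\mathrm{poly}(m,2^h)$ a colored instance with all $b_i=1$ and at most $13m^2\,81^h$ layers such that:*

- *if $\varphi$ is satisfiable, some placement covers every layer at least $h$ times;*
- *otherwise, every placement leaves some layer covered at most $3h/4$ times.*

**Construction.** Let $R\ge1$ be an integer bounded by a polynomial in $m$. Put

$$
h=\lceil\log_2(2mR)\rceil,\qquad K=R(R+2),\qquad \beta_k=\frac{K+k}{2K}\quad(1\le k\le K).
$$

The model is the concatenation

$$
T_0,\ \ Z_{1,1},\dots,Z_{1,K},\ \ T_1,\ \ Z_{2,1},\dots,Z_{2,K},\ \ T_2,\ \dots,\ Z_{R,1},\dots,Z_{R,K},\ \ T_R .
$$

Each $T_r$ is a single layer. Each *zone* $Z_{r,k}$ is a copy of the instance of Lemma 4 and comes with its own *local peers*. We shift colors so that the pieces use disjoint blocks of colors, increasing in the displayed order.

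For $0\le r\le R$ and $1\le k\le K$, add $h$ *long peers* of row $r$ and class $k$. They have rate $\beta_k$, and their range consists of the colors of

$$
Z_{r,k+1},\dots,Z_{r,K},\ \ T_r,\ \ Z_{r+1,1},\dots,Z_{r+1,k-1}.
$$

Zones that do not exist are omitted. Only long peers of row $r$ can host $T_r$. Let

$$
V=h\sum_{k=1}^K\beta_k\le hK\le3hR^2 .
$$

**Satisfiable formulas.** By Lemmas 4 and 2, the local peers of each zone form $h$ disjoint pipelines across that zone. For each $k$, join the pipelines across $Z_{1,k},\dots,Z_{R,k}$ by the long peers of class $k$. This gives $h$ clusters of rate $\beta_k$. Different classes use different peers, so $\mathrm{OPT}\ge V$. Equality holds because the peers that can host $T_0$ have total rate $V$.

**Unsatisfiable formulas.** Consider a formation with $C$ clusters, all of positive rate, and total rate $U$. We show that

$$
V-U\ge hR/16. \tag{6}
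$$

Every cluster contains a long peer from each row. Call it *regular* if it contains exactly one from each row, and let $C_0$ be the number of regular clusters. Counting long peers gives $(R+1)C+(C-C_0)\le(R+1)hK$. Equivalently,

$$
hK-C\ge\frac{hK-C_0}{R+2}. \tag{7}
$$

For a regular cluster, let $k_0,\dots,k_R$ be the classes of its long peers. If $k_{r-1}\le k\le k_r$, the zone $Z_{r,k}$ lies outside all their ranges. The cluster must then cover that zone entirely with local peers. The number of such zones is at least

$$
\sum_{r=1}^R(k_r-k_{r-1}+1)=R-(k_0-k_R).
$$

By Lemma 4, each of the $RK$ zones has a layer hosted by at most $3h/4$ local peers. So at most $3h/4$ clusters cover that zone entirely with local peers. Let $D$ be the sum of $\max(k_0-k_R,0)$ over the regular clusters. Double counting gives

$$
RC_0-D\le\tfrac34hRK. \tag{8}
$$

Now charge each cluster to the peer hosting its layer $T_0$. The rate of the cluster is at most the rate of that peer. A regular cluster also has rate at most $\beta_{k_R}=\beta_{k_0}-(k_0-k_R)/(2K)$. Exactly $hK-C$ peers of row $0$ are not charged, and each has rate above $1/2$. Therefore

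$$
V-U\ge\frac{hK-C}{2}+\frac{D}{2K}. \tag{9}
$$

Both terms are nonnegative. If $C_0\ge\frac78hK$, then (8) gives $D\ge hRK/8$. If $C_0<\frac78hK$, then (7) gives $hK-C\ge hR/8$. In either case, (9) implies (6).

**Size of the gap.** Apply Lemma 3. In the resulting hardware instance,

$$
\varphi\text{ satisfiable}\Rightarrow V\le\mathrm{OPT}\le V+\tfrac1{32},
\qquad
\varphi\text{ unsatisfiable}\Rightarrow\mathrm{OPT}\le V-\tfrac{hR}{32}.
$$

An algorithm whose loss on the satisfiable instances is below $hR/32$ therefore decides 3-SAT.

We may assume $m\ge2$, so $h\ge2$. Since $K\ge3$, we have $V=h(3K+1)/4\le hK-1$. Thus $\mathrm{OPT}\le3hR^2$ in the hardware instance as well. The instance has polynomial size, with

$$
L\le R+1+13RKm^2\,81^h\le40R^3m^2\,81^h .
$$

It follows that $\lambda\le\log_280+3(h-1)+h\log_281\le13h$.

For (a), every choice of $R$ gives

$$
\tfrac1{200}\sqrt{\lambda\,\mathrm{OPT}}\le\tfrac{\sqrt{39}}{200}\,hR<\tfrac{hR}{32}.
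$$

Taking $R=1$ gives $V=\Theta(\log L)$, and taking $R=m$ gives $V=L^{\Omega(1)}$.

For (b), take $R=\lfloor1/(200\varepsilon)\rfloor\ge1/(400\varepsilon)$. Then

$$
\varepsilon\,\mathrm{OPT}+10^{-6}\lambda/\varepsilon\le\left(\tfrac3{200}+\tfrac{5200}{10^6}\right)hR<\tfrac{hR}{32}.\qquad\blacksquare
$$

## C Proofs for Theorem 3 and the Propositions

### Proof for Theorem 3

For $\mathrm{OPT}_\theta$, run Algorithm 2 with the single level $\theta$. The program has a solution with $z\ge\mathrm{OPT}_\theta$, and Lemmas 1 and 2 yield at least $z-4\lambda$ clusters.

For $\mathrm{OPT}_{\rm pool}$, maximize $z$ over fractional placements subject to $\sum_i\sum_{I\ni x}\rho_i(I)y_{i,I}\ge z$ for every $x$. Apply Lemma 1 on one track, with coefficients $\pm\rho_i(I)$ in place of $\pm1$.

For hardness, apply Lemma 4 with $h=\lceil\log_2(2m)\rceil$, then apply Lemma 3, and take $\theta=1$. Both optima are at least $h$ if $\varphi$ is satisfiable. Otherwise both are at most $3h/4+1/32\le h-7h/32$. Here

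$$
\lambda\le\log_226+2(h-1)+h\log_281\le12h,
$$

so $\lambda/60\le h/5<7h/32$. $\blacksquare$

### Proof for Proposition 1

Choose levels as in Algorithm 2. Besides an idle option, give peer $i$ an option $(i,[l,u],p,t)$ whenever $\rho_i([l,u],p)\ge\theta_t$. We require $u=L$ if $p=1$, and $l=1$ if $p=P$.

Use tracks $(t,0),\dots,(t,P-1)$ for level $t$. The option has a mark $+1$ at position $u$ of track $(t,p-1)$. If $l>1$, it also has a mark $-1$ at position $l-1$ of track $(t,p)$. Maximize $\sum_t\theta_tz_t$ subject to

$$
\sigma_{(t,0),L}\ge z_t,\qquad \sigma_{(t,p),x}\ge0\quad(1\le p<P,\ 1\le x\le L).
$$

The marks of consecutive members of a cluster cancel. As in Appendix A, the optimal value is therefore at least $(1-\varepsilon)\mathrm{OPT}$.

Round by Lemma 1 and fix a level $t$. At least $z_t-4\lambda$ options with $p=1$ are selected. We wish to match each selected option with index $p$ and left end $l>1$ to a distinct selected option with index $p+1$ and right end at least $l-1$. The sets of possible partners are nested, and $\sigma_{(t,p),x}\ge-4\lambda$ for every $x$. By the deficiency form of Hall's theorem, at most $4\lambda$ options remain unmatched for each $p$.

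Follow these matchings from the options with $p=1$. At least $z_t-4P\lambda$ disjoint chains reach layer $1$. In such a chain, remove from each interval all layers at or after the smallest left end seen earlier in the chain, and discard intervals that become empty. The result is a cluster. Its intervals have only shrunk and its position indices have only decreased, so its rate is at least $\theta_t$.

By (5), we obtain (4) with $P\lambda$ in place of $\lambda$. The proof of Corollary 1.1 completes the argument. $\blacksquare$

### Proof for Proposition 2

Sort the at most $C(P-1)$ cuts, with multiplicity. Keep the location of every $g$-th cut, where $g=\lceil\varepsilon C\rceil$. The kept locations define at most $(P-1)/\varepsilon+1\le P/\varepsilon$ segments.

At most $g-1<\varepsilon C$ of the original cuts lie strictly inside any segment. Hence each segment is held whole by at least $(1-\varepsilon)C$ peers. Shrink each peer's interval to the union of the segments it holds whole, and apply Lemma 2 with segments in place of layers. $\blacksquare$

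## D Proofs for Supporting Lemmas

### Proof for Lemma 1

Let $c=\sum_tc_t$. A vertex in step 2 has at most $n+c$ nonzero coordinates. Suppose that $N$ options are fractional and belong to $F$ peers. Then $n-F+N\le n+c$ and $F\le N/2$, so $N\le2c$.

If $N>0$, then $c>0$ and there are at most $4c$ live marks. Some track with $c_t\ge1$ therefore has at most $4c_t$ live marks, so step 3 is possible.

The new number of equations on that track is an integer at most $(4c_t+4)/9<(c_t+1)/2$. It is therefore at most $c_t/2$. Each track is chosen at most $\lfloor\log_2L\rfloor+1\le\lambda$ times, and the algorithm stops after polynomially many iterations.

Each iteration multiplies a common denominator of $y$ by a subdeterminant of the constraint matrix, after the coefficients have been scaled to integers. This factor has polynomial bit length. Hence the running time is polynomial.

Fix a track $t$. Its sums do not change before it is first chosen. Consider the period from one choice of $t$ until the next, or until termination. Options that are integral at the start of this period stay fixed. The change in $\sigma_{t,x}$ is therefore the change in the weighted sum of some prefix of the list made in step 3.

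Let this prefix have length $s\le\mu$, and put $j=\lfloor(s+4)/9\rfloor$. The prefix of length $\min(9j,\mu)$ is either empty or preserved by an equation. It differs from our prefix in at most four marks, and each mark's contribution changes by at most one. Thus $\sigma_{t,x}$ changes by at most $4$ in each of at most $\lambda$ periods. $\blacksquare$

### Proof for Lemma 2

Maintain $k$ chains, each partitioning a prefix of the layers. All are initially empty. Take a chain with the shortest prefix, and let $x$ be its first uncovered layer. Append an unused interval containing $x$, shrunk so that it starts at $x$. Repeat until all chains are complete.

Such an interval always exists. A chain is extended only when it is shortest, and the shortest length never decreases. So in every chain, all intervals except possibly the last end before $x$. In the chosen chain, the last one does too. At most $k-1$ used intervals therefore contained $x$ before shrinking. $\blacksquare$

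### Proof for Lemma 3

Let $\Gamma=32nL$. Give a layer of color $j$ memory $\Gamma^j$ and work $\Gamma^{J-j}$. Give a peer with range $[j_1,j_2]$ memory $L\Gamma^{j_2}$, speed $L\Gamma^{J-j_1}$ and bandwidth $b_i$.

If all colors of $I$ lie in the range, then (2) gives rate $b_i$. If some color exceeds $j_2$, the interval does not fit. If some color is below $j_1$, the rate is at most $L/\Gamma=1/(32n)$. Unused colors can be deleted first, so $J\le L$ and all numbers have polynomial bit length. $\blacksquare$

### Proof for Lemma 4

Assume that every clause lists three literals, possibly with repetitions, and that every variable occurs.

**A forest.** For each clause, take a complete ternary tree of depth $2h$. A leaf $\omega$ of this tree is described by a word in $\{1,2,3\}^{2h}$. Its *label* is its most frequent letter, with ties going to the smallest. If the label is $j$, the *literal of $\omega$* is the $j$-th literal of the clause.

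Create a *twin* $\omega'$ for each such leaf. For each variable $\xi$, create a root whose children are the twins of all leaves with literal $\xi$ or $\neg\xi$. Number all vertices of the resulting forest $1,\dots,S$ in preorder. The proper descendants of any vertex then have consecutive numbers.

**Colors and layers.** Let $A=2m9^h$. There are three groups of colors, in this order:

1. *low* colors $1^-,\dots,S^-$;
2. *middle* colors $(\omega,g)$, for each leaf $\omega$ of a clause tree and $1\le g\le A$;
3. *high* colors $1^+,\dots,S^+$.

The *gate* $G_s$ is a pair of adjacent layers with colors $s^-$ and $s^+$. Write a single middle layer as its color, and define the following strings of layers:

$$
\begin{aligned}
X_\omega&=G_\omega\,(\omega,1)\,G_\omega\,(\omega,2)\cdots G_\omega\,(\omega,A)\,G_\omega,\\
X_{\omega'}&=G_{\omega'}\,(\omega,1)\,G_{\omega'}\,(\omega,2)\cdots G_{\omega'}\,(\omega,A)\,G_{\omega'},\\
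X_u&=X_{u1}\,G_u\,X_{u2}\,G_u\,X_{u3},\\
X_\xi&=X_\xi^{\rm true}\,G_\xi\,X_\xi^{\rm false}.
\end{aligned}
$$

Here $u$ is an internal vertex of a clause tree, with children $u1,u2,u3$. The string $X_\xi^{\rm true}$ concatenates the $X_{\omega'}$ for leaves with literal $\xi$, and $X_\xi^{\rm false}$ does the same for $\neg\xi$.

The model is the concatenation of the strings of all roots. Its length is at most

$$
2m9^h(3A+2)+2m9^h+6m\le13m^2\,81^h .
$$

**Peers.** There are three kinds.

- Each internal vertex of a clause tree owns two *wide peers*, and each variable owns $h$ wide peers. If the proper descendants of the owner are $s_1,\dots,s_2$, the range runs from $s_1^-$ to $s_2^+$.
- Each middle color has $h$ *relays*, whose range is that color alone.
- Each layer of each gate has $h$ *keepers*, whose range is its color alone.

The range of a wide peer contains every middle color. It contains both colors of $G_s$ exactly when $s$ is a proper descendant of the owner. There are at most $m(9^h-1)+3mh<A$ wide peers.

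A relay for $(\omega,g)$ can host the layer of that color in $X_\omega$ or the one in $X_{\omega'}$. It cannot host both, since they are not adjacent.

**Satisfiable formulas.** Fix a satisfying assignment. The keepers cover every gate layer $h$ times. Put the $h$ peers of each variable $\xi$ on $X_\xi^{\rm true}$ or $X_\xi^{\rm false}$ according to its value, leaving them idle if that string is empty.

For each clause, choose the index $j$ of a true literal. At every internal vertex $u$ of its tree, put the two wide peers on the two strings $X_{uj'}$ with $j'\ne j$. Consider a leaf $\omega$ of this tree.

- If its label is not $j$, then $j$ occurs at most $h$ times in its word. At least $h$ wide peers cover $X_\omega$. Put its relays in $X_{\omega'}$.
- If its label is $j$, then its literal is true. The $h$ peers of the corresponding variable cover $X_{\omega'}$. Put its relays in $X_\omega$.

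Every layer is now covered at least $h$ times.

**The converse.** Suppose a placement covers every layer at least $k>3h/4$ times. We construct a satisfying assignment.

Call a wide peer *stray* if it hosts at most one middle layer. There are fewer than $A$ wide peers. So for some $g$, no stray peer hosts a layer with a color of the form $(\omega,g)$. Fix this $g$, and call the $g$-th middle layer of each leaf string and each twin string its *probe*.

Suppose that a wide peer hosts the probe of $X_s$. It is not stray, so it also hosts another middle layer. It must then contain one of the two copies of $G_s$ adjacent to the probe. Hence $s$ is a proper descendant of its owner. Moreover, no wide peer contains a whole gate of its own owner. We conclude that:

- a peer owned by an internal vertex $u$ hosts probes in at most one of $X_{u1},X_{u2},X_{u3}$, and nowhere else;
- a peer owned by a variable $\xi$ hosts probes in at most one of $X_\xi^{\rm true},X_\xi^{\rm false}$, and nowhere else.

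Set $\xi$ to true exactly when more than $h/2$ of its peers host probes in $X_\xi^{\rm true}$.

Fix a clause and descend from the root of its tree. At each vertex, choose a child in whose string neither of the vertex's two peers hosts a probe. This leads to a leaf $\omega$ whose probe is hosted by no wide peer. At least $k$ relays of color $(\omega,g)$ must therefore host that probe.

At most $h-k$ relays remain for the probe of $X_{\omega'}$. So at least $2k-h>h/2$ wide peers host it. All of them belong to the variable in the literal of $\omega$, and they lie on the side corresponding to that literal. The literal is therefore true under our assignment. The clause was arbitrary, so $\varphi$ is satisfiable. $\blacksquare$
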